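\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Bargaining over Spectrum Among Many Service Providers:\\ When One Provider Takes It All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We study service providers (SPs) that bargain over the acquisition and division of spectrum and then compete in access fees for end users (EUs). For two SPs, uniformly distributed EUs and equal transaction costs, Chen, Sarkar and Lotfi proved that the SPs acquire the mandated minimum and give all of it to the more popular SP. We extend this theorem in two ways. First, for two SPs and every smooth EU density $f$ with $f^{-1/2}$ convex, we prove that total equilibrium revenue is jointly convex in the preference gap and the two transport costs. The division is therefore all-or-nothing whenever each transport cost falls affinely with the SP's own share of spectrum. Second, we treat any number of SPs, with or without an outside option, in a model where spectrum adds to utility and the SPs have a common crowding cost whose reciprocal slope is nondecreasing and concave. This model contains the original one and logit demand. Under a stated selection among limit-pricing equilibria, and a curvature bound when the EUs have four or more alternatives, the SP with the largest popularity net of cost receives all the spectrum, provided it then has subscribers. An example with four SPs shows that the curvature bound cannot be omitted.
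\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\subsection{Motivation and Overview}
\IEEEPARstart{A}{mobile} network operator (MNO) obtains spectrum from a regulator and may pass part of it to mobile virtual network operators (MVNOs). These service providers (SPs) then sell plans to the same end users (EUs). If the SPs negotiate the division of spectrum and can compensate one another, they choose the division under which the ensuing price competition is most profitable. A regulator therefore needs to know whether such negotiations spread the spectrum or concentrate it. An MNO often hosts several MVNOs, and the tastes of EUs are seldom uniform. We give conditions under which the spectrum is concentrated in such markets.

\subsection{Relation with the Work of Chen, Sarkar and Lotfi}
The game was introduced in \cite{LCS} and developed in \cite{Part2}, with the non-cooperative game of \cite{Part1} supplying the disagreement payoffs. The base case of \cite{Part2} has two SPs, uniform EUs on a Hotelling line, equal transaction costs, quadratic spectrum fees and a preference gap $|\Delta|<1$. Its main result (Theorems 5--7) is that the MNO acquires the mandated minimum and the a priori more popular SP uses all of it. The proof rests on an explicit quadratic formula for total revenue.

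Five extensions are left open in \cite[Section 5]{Part2}: 1) any number of SPs, 2) non-uniform EUs, 3) unequal transaction costs, 4) non-convex spectrum fees, and 5) general transport costs. Items 3) and 4) are easy, and we allow them throughout. The difficulty in the others is that the equilibrium fees have no closed form in general, and that moving spectrum between two SPs changes the fee of every SP.

\subsection{Positioning vis-a-vis the State-of-the-Art}
It is well known that asymmetry can raise industry profit. Cost asymmetries are studied in \cite{SS,LS}, the allocation of scarce capacity in \cite{ENW}, and the investment incentives of leading firms in \cite{AS}. When demand is linear and all firms are active, total profit is a convex quadratic in the qualities, and an all-or-nothing conclusion is immediate. Our results concern nonlinear demand and allow SPs to have no subscribers.

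For two SPs, the use of generalized concavity to obtain a price equilibrium is due to Caplin and Nalebuff \cite{CN}. The reduction to one equation for the indifferent EU is standard; see \cite{AGR}. Unequal transport rates are studied in \cite{DT}. What we add is the convexity of total equilibrium revenue.

For many SPs, we describe subscriptions by a Wardrop condition, as in \cite{AO,NZ}. It can also be read as the perturbed utility model of \cite{FIS}. Our uniqueness proof adapts the share-function method for aggregative games \cite{CH}, and uniqueness is known for logit demand \cite{NS}. Cumbul and Vir\'ag \cite{CV} showed that an inactive firm can create a continuum of limit-pricing equilibria, which is why we need a selection. We know of no earlier solution of the bargaining game of \cite{Part2} for more than two SPs.

\subsection{Contribution}
We begin with the Hotelling model of \cite{Part2} (Section~\ref{sec:base}). For every twice continuously differentiable positive density $f$ with $f^{-1/2}$ convex, total revenue is jointly convex in the preference gap and the transport costs (Theorem~\ref{thm:convex}). For affine, strictly monotone transport costs this yields the all-or-nothing outcome at every value of $\Delta$. For the transport costs of \cite{Part2}, one threshold on $\Delta$ decides who receives the spectrum (Theorem~\ref{thm:two}).

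Our main result concerns $N\ge2$ SPs and a possible outside option (Section~\ref{sec:many}). Here spectrum enters utility additively, the SPs have a common crowding cost satisfying Assumption~\ref{as:h}, and they play the \emph{regular} price equilibrium. We prove that this equilibrium exists and is unique (Theorem~\ref{thm:unique}). We then show that transferring quality from any SP to the leading SP never lowers total revenue, and raises it if it was positive (Theorem~\ref{thm:transfer}). This determines the bargaining outcome (Theorem~\ref{thm:main}). With four or more alternatives these two theorems use a curvature bound, which linear, power-law and logit demand all satisfy. Without it they can fail for four SPs (Proposition~\ref{prop:counter}). Finally, we let the value of spectrum depend on the amount acquired (Section~\ref{sec:gen}).

\section{Base Case}\label{sec:base}
We state the game in Section~\ref{sec:model}, reduce it to a revenue maximization in Section~\ref{sec:prop}, and solve it for two SPs in Section~\ref{sec:char}.

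\subsection{Model}\label{sec:model}
We describe the game for $N\ge2$ SPs, since Section~\ref{sec:many} uses it too. The MNO acquires $I\ge L_0>0$ units of spectrum and pays $C(I)$, where $C$ is any strictly increasing function. SP$_i$ uses a fraction $\sigma_i\ge0$ of it, with $\sum_i\sigma_i=1$. It has transaction cost $c_i$, charges an access fee $p_i\ge c_i$, and attracts a fraction $n_i$ of the EUs. Its payoff is
\[
\pi_i=n_i(p_i-c_i)+\theta_i,
\]
less $C(I)$ if it is the MNO. The net transfers $\theta_i$ are arbitrary subject to $\sum_i\theta_i=0$, so they absorb reservation fees of any form. SP$_i$ has a given disagreement payoff $d_i$ and bargaining power $w_i>0$, with $\sum_iw_i=1$. Put $d=\sum_id_i$.

\begin{itemize}
\item {\bf Stage 1:} The SPs choose $(I,\sigma,\theta)$ to maximize $\prod_i(\pi_i-d_i)^{w_i}$ subject to $\pi_i\ge d_i$ for all $i$.
\item {\bf Stage 2:} The access fees form a pure Nash equilibrium.
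\item {\bf Stage 3:} The EUs subscribe.
\end{itemize}
Following \cite{Part2}, we call an outcome of these stages an \emph{equilibrium-type solution}. We write $\Pi=\sum_in_i(p_i-c_i)$ for the \emph{total revenue} in the Stage 2 equilibrium.

In the base case there are an MNO, SP$_L$, and an MVNO, SP$_F$. We write $\sigma$ for the fraction used by SP$_F$; in the notation of \cite{Part2}, $I=I_L$ and $\sigma=I_F/I_L$. The EUs have density $f$ and distribution function $\Phi$ on $[0,1]$. The EU at $x$ picks the larger of
\[
v^L-p_L-t_Lx\qquad\text{and}\qquad v^F-p_F-t_F(1-x).
\]
The transport costs $t_L,t_F\ge0$ are continuous functions of $\sigma$ with $t=t_L+t_F>0$. Let $\Delta=(v^L-c_L)-(v^F-c_F)$.

\begin{assumption}\label{as:f}
On $(0,1)$, $f$ is positive and $C^2$, and $f^{-1/2}$ is convex.
\end{assumption}
This covers all positive $C^2$ log-concave densities, and also truncated Cauchy densities. In \cite{Part2}, $f=1$, $t_L=\sigma$, $t_F=1-\sigma$, $c_L=c_F$ and $C(I)=\gamma I^2$.

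\subsection{Properties of the equilibrium-type solutions}\label{sec:prop}
The following is the $N$-player form of \cite[Theorems 3 and 4]{Part2}.

\begin{lemma}\label{lem:nbs}
Let $u_{excess}=\Pi-C(I)-d$. A pair $(I,\sigma)$ belongs to an equilibrium-type solution if and only if it maximizes $u_{excess}$ and the maximum $u^*_{excess}$ is nonnegative. The payoffs are then $\pi_i^*=d_i+w_iu^*_{excess}$.
\end{lemma}
\begin{proof}
Transfers do not affect Stage 2. Given $(I,\sigma)$, the gains $\pi_i-d_i$ can thus be any numbers with sum $u_{excess}$. For nonnegative gains, the weighted AM--GM inequality gives $\prod_i(\pi_i-d_i)^{w_i}\le u_{excess}\prod_iw_i^{w_i}$, with equality exactly when $\pi_i-d_i=w_iu_{excess}$ for all $i$.
\end{proof}

\subsection{Characterizing the equilibrium-type solutions}\label{sec:char}
The proofs for this section are in Appendix~\ref{app:base}. Define
\[
W(x)=x+\frac{2\Phi(x)-1}{f(x)},\qquad 0<x<1.
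\]

\begin{theorem}\label{thm:convex}
Under Assumption~\ref{as:f}, $W$ is strictly increasing and Stage 2 has a unique equilibrium. Its total revenue is $\Pi=t\,R\big((\Delta+t_F)/t\big)$, where
\begin{equation}\label{eq:R}
R(z)=\begin{cases}
-z,& z\le W(0+),\\[1mm]
\dfrac{\Phi(x)^2+(1-\Phi(x))^2}{f(x)},& z=W(x),\ 0<x<1,\\[3mm]
z-1,& z\ge W(1-).
\end{cases}
\end{equation}
The function $R$ is positive and convex, $R''>0$ in the middle range, and $R(z)\to\infty$ as $|z|\to\infty$. In particular, $\Pi$ is jointly convex in $(\Delta,t_L,t_F)$.
\end{theorem}

\begin{theorem}\label{thm:two}
Let Assumption~\ref{as:f} hold and let $\Delta\in\mathbb R$. An equilibrium-type solution exists if and only if $\max_\sigma\Pi-C(L_0)\ge d$. In that case every solution has $I^*=L_0$, and:
\begin{itemize}
\item[(1)] In some solution, $(t_L,t_F)$ is an extreme point of the convex hull of $\{(t_L(\sigma),t_F(\sigma)):0\le\sigma\le1\}$.
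\item[(2)] If $t_L$ is affine and strictly increasing, and $t_F$ is affine and strictly decreasing, every solution has $\sigma^*\in\{0,1\}$.
\item[(3)] Let $t_L=\sigma$ and $t_F=1-\sigma$. The equation $R(\Delta^*+1)=R(\Delta^*)$ has one root. Then $\sigma^*=0$ if $\Delta>\Delta^*$, $\sigma^*=1$ if $\Delta<\Delta^*$, and both occur if $\Delta=\Delta^*$. If $f$ is symmetric about $1/2$, then $\Delta^*=0$.
\end{itemize}
\end{theorem}

For $f=1$ we have $R(z)=((1+z)^2+(2-z)^2)/9$ on $[-1,2]$, and part (3) recovers Theorems 5--7 of \cite{Part2}. For $|\Delta|\ge1$, Theorem 9 of \cite{Part2} admits fees below cost and leaves the division undetermined. With $p_i\ge c_i$ the division is unique there too.

For a skewed density the less popular SP may receive the spectrum. If $f(x)=2x$, then $R(0)=5/8$ and $R(1)\approx0.34$, so $\Delta^*>0$.

\section{Many SPs and an Outside Option}\label{sec:many}
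In the base case of \cite{Part2}, the indifference condition can be written as
\[
v^L+\tfrac12\sigma_L-p_L-\tfrac12n_L=v^F+\tfrac12\sigma_F-p_F-\tfrac12n_F .
\]
We extend this form to $N$ SPs. Let $B>0$ be the value of holding all the spectrum, and let $\ell$ be an increasing \emph{crowding cost}. It may stand for congestion, or for the distaste of the last EU to join. The subscriptions sum to one and, for some level $\lambda$, satisfy
\begin{equation}\label{eq:wardrop}
v^i+B\sigma_i-p_i-\ell(n_i)\le\lambda,\quad\text{with equality if }n_i>0.
\end{equation}
There may also be a non-strategic outside option, indexed by $0$. Its share $n_0$ is then included in the sum, and $v^0-\ell_0(n_0)\le\lambda$ with equality if $n_0>0$. The SPs and the outside option, if present, are the \emph{alternatives}. We put $\ell_i=\ell$ for $i\ge1$, $h_i=1/\ell_i'$ and $h=1/\ell'$. Values at $0$ are limits, and $\ell_i(0)=-\infty$ is allowed.

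\begin{assumption}\label{as:h}
Each $\ell_i$ is $C^3$ on $(0,1]$ with $\ell_i'>0$, and $h_i$ is nondecreasing and concave.
\end{assumption}

\begin{assumption}\label{as:e}
Either there are at most three alternatives, or the elasticity $e(x)=xh'(x)/h(x)$ satisfies $xe'(x)\ge-6$ on $(0,1)$.
\end{assumption}

Both assumptions hold when each $\ell_i$ is a positive multiple of $\log x$ or of $x^\beta$ with $0<\beta\le1$, since $e$ is then constant. The choice $\ell_i=\log x$ gives logit demand. The choice $N=2$, $\ell=x/2$, $B=1/2$, without an outside option, gives the base case of \cite{Part2}. Our outside option is modeled differently from the one in \cite[Section 3]{Part2}, which also adds exclusive customer bases.

\subsection{The access fees}\label{sec:fees}
The proofs for Section~\ref{sec:many} are in Appendix~\ref{app:many}. Define the \emph{net qualities} and \emph{margins}
\[
a_i=v^i-c_i+B\sigma_i,\qquad m_i=p_i-c_i,\qquad a_0=v^0,\qquad m_0=0 .
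\]
Stage 2 depends only on the vector $a$. Alternative $k$ is \emph{active} if $n_k>0$. It is \emph{marginal} if $n_k=0$ and $a_k-\ell_k(0)=\lambda$. An equilibrium remains one, with the same payoffs, when the inactive SPs lower their fees to cost. We always normalize their fees in this way.

\begin{lemma}\label{lem:foc}
Let Assumption~\ref{as:h} hold, let inactive SPs charge their costs, and put $Z=\sum_{k\ \mathrm{marginal}}h_k(0)$. The fees form a Nash equilibrium if and only if for each active SP$_i$ there is $z_i\in[0,Z]$ such that
\begin{equation}\label{eq:foc}
m_i=\frac{n_i}{h(n_i)}+\frac{n_i}{z_i+\sum_{k\ne i,\ k\ \mathrm{active}}h_k(n_k)},
\end{equation}
the last denominator being positive.
\end{lemma}

The number $z_i$ is the weight that SP$_i$ gives to the threat from marginal alternatives. Its indeterminacy is the limit-pricing phenomenon of \cite{CV}.

\begin{definition}
An equilibrium is \emph{regular} if $z_i$ is the same for all active SPs.
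\end{definition}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{as:h}, for every $a$ there is exactly one regular equilibrium. It is the limit, as $\varepsilon\downarrow0$, of the unique equilibrium of the game with crowding costs $\ell_i(x)+\varepsilon\log x$.
\end{theorem}

Thus the regular equilibrium is the one that survives a small logit perturbation. We take it as the outcome of Stage 2, and write $\Pi(a)$ for its total revenue.

\begin{remark}
Often no selection is involved. Every equilibrium is regular if $h_k(0)=0$ for all $k$, as for logit demand and for powers $\beta<1$. The same is true for two SPs without an outside option. Any equilibrium without a marginal alternative is regular.
\end{remark}

\subsection{The equilibrium-type solution}
Let $\one_i$ denote the $i$th unit vector.

\begin{theorem}\label{thm:transfer}
Let Assumptions~\ref{as:h} and \ref{as:e} hold. Suppose that SP$_k$ has the largest net quality among the SPs, ties allowed. Then for every other SP$_j$ and every $\tau>0$,
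\[
\Pi(a+\tau\one_k-\tau\one_j)\ge\Pi(a),
\]
and the inequality is strict if $\Pi(a)>0$.
\end{theorem}

Call SP$_k$ a \emph{top SP} if it maximizes $v^k-c_k$. Let $\Pi^*(B)$ be the total revenue when one top SP holds all the spectrum. Without an outside option, $\Pi^*(B)>0$ always. With one, $\Pi^*(B)>0$ if and only if $v^k-c_k+B-\ell(0)>v^0-\ell_0(1)$, that is, if and only if that SP can attract some EUs.

\begin{theorem}\label{thm:main}
Let $N\ge2$, let Assumptions~\ref{as:h} and \ref{as:e} hold, let the regular equilibrium be played in Stage 2, and let $\Pi^*(B)>0$. An equilibrium-type solution exists if and only if
\[
\Pi^*(B)-C(L_0)\ge d.
\]
In that case there is exactly one solution for each top SP$_k$, and there are no others. In this solution:
\begin{itemize}
\item[(1)] $I^*=L_0$, and SP$_k$ uses all the spectrum.
\item[(2)] The fees and subscriptions are the unique solution of \eqref{eq:wardrop} and \eqref{eq:foc} with a common $z_i\in[0,Z]$.
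\item[(3)] $\pi_i^*=d_i+w_i\big(\Pi^*(B)-C(L_0)-d\big)$ for every SP$_i$.
\end{itemize}
\end{theorem}

The recipient depends neither on the bargaining powers nor on which SP is the MNO. No bound on the preference gaps is needed, and some SPs may end up without subscribers. The next result shows that the number three in Assumption~\ref{as:e} cannot be raised.

\begin{proposition}\label{prop:counter}
There is a market with four SPs and no outside option that satisfies Assumption~\ref{as:h}, has a unique Stage 2 equilibrium for every $\sigma$, and has a unique top SP, but in which giving all the spectrum to the top SP does not maximize $\Pi$.
\end{proposition}

\subsection{Numerical illustration}
Take $\ell=x/2$ and $B=1/2$ as in \cite{Part2}, with no outside option. Let $\bar a$ be the mean net quality. Whenever all the $n_i$ below are positive, \eqref{eq:wardrop} and \eqref{eq:foc} give
\[
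n_i=\frac1N+\frac{2N-2}{2N-1}(a_i-\bar a),\qquad m_i=\frac{N\,n_i}{2N-2}.
\]
For three a priori identical SPs, an equal division yields $\Pi=1/4$. The bargaining outcome has subscriptions $(3/5,1/5,1/5)$ and yields $\Pi=33/100$.

\begin{remark}\label{rem:mult}
It matters that spectrum enters \eqref{eq:wardrop} additively. The utilities $v^i-p_i-(1-\sigma_i)n_i$ also reduce to those of \cite{Part2} when $N=2$. For three identical SPs with these utilities, an equal division gives margins $1/3$ and $\Pi=1/3$. Giving everything to one SP gives margins $(1/3,1/6,1/6)$, subscriptions $(2/3,1/6,1/6)$ and only $\Pi=5/18$.
\end{remark}

\section{Generalization: Limited Spectrum Whose Amount Matters}\label{sec:gen}
Suppose now that the regulator can supply at most $M\ge L_0$ units, and that $B$ in \eqref{eq:wardrop} is a function $B(I)>0$ of the amount acquired.

\begin{theorem}
Let Assumptions~\ref{as:h} and \ref{as:e} hold, let the regular equilibrium be played, and let $\Pi^*(B(I))>0$ on $[L_0,M]$. Then $(I^*,\sigma^*)$ belongs to an equilibrium-type solution if and only if one top SP uses all the spectrum and $I^*$ solves
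\[
\max_{L_0\le I\le M}\ \Pi^*(B(I))-C(I)
\]
with value at least $d$.
\end{theorem}
\begin{proof}
For each fixed $I$, the proof of Theorem~\ref{thm:main} identifies the divisions that maximize $\Pi$. Now apply Lemma~\ref{lem:nbs}.
\end{proof}
The SPs may now acquire more than $L_0$, but they still do not share it.

\section{Conclusions and Future Research}
The all-or-nothing outcome of \cite{Part2} persists for two SPs under Assumption~\ref{as:f} with affine, strictly monotone transport costs. It persists for any number of SPs in the additive model under the hypotheses of Theorem~\ref{thm:main}. In these markets a regulator who wants several SPs to use the spectrum must constrain its division, since a minimum acquisition does not achieve this.

Open questions include 1) the best constant in Assumption~\ref{as:e}, 2) SP-specific or convex crowding costs, 3) other selections among limit-pricing equilibria, and 4) the optimal division in the model of Remark~\ref{rem:mult}.

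\appendices
\section{Proofs for Section~\ref{sec:char}}\label{app:base}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
{\bf Step 1: consequences of Assumption~\ref{as:f}.}
Put $q=f^{-1/2}$, $\xi=(1/f)'=2qq'$ and $D=2\Phi-1\in(-1,1)$. If the convex function $q$ tended to $0$ at an endpoint, $f$ would not be integrable. So $f$ has finite limits, possibly zero, at both endpoints.

If $q'(x)>0$, the tangent line of $q$ at $x$ gives
\[
1-\Phi(x)<\int_0^\infty\frac{dy}{(q(x)+q'(x)y)^2}=\frac2{\xi(x)}.
\]
Likewise $\Phi(x)<-2/\xi(x)$ if $q'(x)<0$. Hence, everywhere on $(0,1)$,
\begin{equation}\label{eq:xi}
(1-D)\xi<4,\qquad -(1+D)\xi<4 .
\end{equation}
It follows that $|\xi|<4+D\xi$ and $D\xi\ge-4|D|/(1+|D|)>-2$. Thus $W'=3+D\xi>1$. Also
\begin{equation}\label{eq:xiprime}
\xi'=2q'^2+2qq''\ge2q'^2=f\xi^2/2 .
\end{equation}

{\bf Step 2: the equilibrium.}
In this proof let $m_i=(p_i-c_i)/t$ and $z=(\Delta+t_F)/t$. The indifferent location is $x=z+m_F-m_L$. Given $m_F$, SP$_L$ maximizes $(z+m_F-x)\Phi(x)$. On $(0,1)$ the derivative has the sign of $z+m_F-x-\Phi/f$. By \eqref{eq:xi}, $(x+\Phi/f)'=2+\Phi\xi>0$, so this revenue is single-peaked. The same holds for SP$_F$. The equilibria with $0<x<1$ are therefore exactly the solutions of
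\[
m_L=\Phi(x)/f(x),\qquad m_F=(1-\Phi(x))/f(x),\qquad z=W(x).
\]
In an equilibrium with $n_L=1$ we must have $x=1$, since otherwise SP$_L$ could raise its fee without loss. SP$_F$ has no profitable deviation if and only if $z-m_L\ge1$. As $m_F\ge0$, this forces $m_F=0$ and $m_L=z-1$. By single-peakedness, this is optimal for SP$_L$ if and only if $z\ge1+1/f(1-)=W(1-)$. Symmetrically, an equilibrium with $n_F=1$ exists if and only if $z\le-1/f(0+)=W(0+)$, and it has $m_L=0$ and $m_F=-z$.

This proves uniqueness and \eqref{eq:R}. The formulas show that $R$ is positive and continuous. If an outer range is empty, $f$ vanishes at the corresponding endpoint, and $R\ge1/(2f)\to\infty$ there. So $R(z)\to\infty$ as $|z|\to\infty$ in all cases.

{\bf Step 3: convexity.}
In the middle range $R(W(x))=(1+D^2)/(2f)$ and $D'=2f$. Hence
\[
g(x):=R'(W(x))=\frac{2D+(1+D^2)\xi/2}{3+D\xi}.
\]
Differentiating and using \eqref{eq:xiprime},
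\begin{align*}
(3+D\xi)^2g'&=f\big[12+6D\xi+(D^2-1)\xi^2\big]+\tfrac12(3-D^2)\xi'\\
&\ge f\big[12+6D\xi+\tfrac14(3D^2-1)\xi^2\big]
=\tfrac14f\big[3(4+D\xi)^2-\xi^2\big]>0 .
\end{align*}
Thus $R''>0$ there. Moreover, by \eqref{eq:xi},
\[
(1-g)(3+D\xi)=3-2D-\tfrac12(1-D)^2\xi>1 .
\]
So $g<1$, and symmetrically $g>-1$. The outer pieces have slopes $-1$ and $1$, so $R$ is convex on $\mathbb R$. Finally, $(y,t)\mapsto tR(y/t)$ is the perspective of a convex function, and is therefore convex for $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The revenue $\Pi$ is continuous in $\sigma$ and does not depend on $I$. Lemma~\ref{lem:nbs} gives the existence criterion and $I^*=L_0$.

(1) A continuous convex function attains its maximum over the convex hull of a compact set at an extreme point, and such a point belongs to the set.

(2) Here $\Pi$ is convex in $\sigma$, so an interior maximizer would make it constant. Let $z(\sigma)=(\Delta+t_F)/t$. If $z$ is constant, then $t$ is not, because $t_F$ is not. Hence $\Pi=tR(z)$ is not constant. Otherwise $z$ is a nonconstant ratio of affine functions, so $z'\ne0$, and some subinterval is mapped into one range of \eqref{eq:R}. In the middle range, $d^2\Pi/d\sigma^2=tR''(z)z'^2>0$. In the outer ranges, $\Pi$ equals $-\Delta-t_F$ or $\Delta-t_L$. In no case is $\Pi$ constant.

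(3) The revenues at $\sigma=0$ and $\sigma=1$ are $R(\Delta+1)$ and $R(\Delta)$. By Theorem~\ref{thm:convex}, $R$ decreases strictly up to some $z_0$ and increases strictly afterwards. So $R(\Delta+1)-R(\Delta)$ is negative for $\Delta\le z_0-1$, positive for $\Delta\ge z_0$, and continuous and strictly increasing in between. If $f$ is symmetric, then $R(z)=R(1-z)$, so $\Delta^*=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:many}}\label{app:many}
We first prove Lemma~\ref{lem:foc}, and then Theorems~\ref{thm:unique} and \ref{thm:transfer} in five steps. Step 1 proves uniqueness. Steps 2 and 3 compute and compare the derivatives of $\Pi$ when all alternatives are active. Steps 4 and 5 remove this restriction. Throughout, Assumption~\ref{as:h} gives $0\le e\le1$, so $u(x):=x/h(x)$ is nondecreasing.

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Extend $\ell_k$ beyond $1$ along its tangent. Let $\phi_k$ be its inverse, extended by $0$ below $\ell_k(0)$. Then $\phi_k$ is convex, and strictly increasing where positive. The subscriptions are $n_k=\phi_k(a_k-m_k-\lambda)$, where $\lambda$ is the unique level at which they sum to one.

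An inactive SP$_i$ has a profitable deviation if and only if $a_i-\ell(0)>\lambda$. In equilibrium it can therefore lower its fee to cost and stay inactive, and this does not improve any deviation of another SP. This justifies our normalization. It also shows that an SP that is inactive at cost is playing a best response.

Fix the fees of the rivals of an active SP$_i$. For $0<x<1$, let $\Lambda(x)$ be the level at which their subscriptions total $1-x$, and put $\Lambda(1)=\Lambda(1-)$. Their total is convex and decreasing in the level, so $\Lambda$ is convex and increasing. The largest revenue of SP$_i$ at subscription $x$ is
\[
x\big(a_i-\ell(x)-\Lambda(x)\big).
\]
This is strictly concave, because $(x\ell)'=\ell+u$ is strictly increasing and $x\Lambda(x)$ is convex. Its maximum is positive, so the constraint $m_i\ge0$ does not bind.

Let $K=\sum_{k\ne i,\ k\ \mathrm{active}}h_k(n_k)$. If $n_i<1$, the left and right derivatives of $\Lambda$ at $n_i$ are $1/(K+Z)$ and $1/K$. Optimality is then equivalent to
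\[
\frac{n_i}{K+Z}\le m_i-u(n_i)\le\frac{n_i}K .
\]
If $n_i=1$, then $K=0$, and optimality is equivalent to $Z>0$ together with the left inequality. In both cases this is \eqref{eq:foc}.
\end{proof}

\noindent{\bf Step 1: uniqueness and ordering.}
In a regular equilibrium put $\kappa_k=h_k(n_k)$ for active $k$. Split the common value of the $z_i$ (zero if no SP is active) into parts $\kappa_k\in[0,h_k(0)]$ among the marginal $k$. Put $\kappa_k=0$ for all other $k$, and let $H=\sum_k\kappa_k$. Then \eqref{eq:foc} reads
\begin{equation}\label{eq:share}
m_i=\frac{u(n_i)}{1-\kappa_i/H}\qquad\text{for every active SP}_i .
\end{equation}
Consider a second regular equilibrium, marked by tildes. We may assume $\tilde H\ge H$.

Suppose $\tilde n\ne n$, and pick $i$ with $\tilde n_i<n_i$. Then $\tilde m_i\le m_i$ by \eqref{eq:share}, or because $\tilde m_i=0$. So
\[
a_i-\tilde\lambda\le\ell_i(\tilde n_i)+\tilde m_i<\ell_i(n_i)+m_i=a_i-\lambda ,
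\]
that is, $\tilde\lambda>\lambda$. We claim that $\tilde\kappa_k/\tilde H\le\kappa_k/H$ for every $k$.
\begin{itemize}
\item If $n_k=0$, then $a_k-\ell_k(0)\le\lambda<\tilde\lambda$. Hence $\tilde n_k=\tilde\kappa_k=0$.
\item If $n_k>0$ and $\tilde n_k\le n_k$, then $\tilde\kappa_k\le h_k(\tilde n_k)\le\kappa_k$.
\item If $\tilde n_k>n_k>0$, then $\tilde m_k<m_k$ by \eqref{eq:wardrop}. So $k$ is an SP, and \eqref{eq:share} gives $\tilde\kappa_k/\tilde H<\kappa_k/H$.
\end{itemize}
The last case must occur, so summing over $k$ gives $1<1$. Hence $\tilde n=n$.

If no SP is active or $\tilde H=H$, the margins agree too. Otherwise \eqref{eq:share} gives $\tilde\lambda>\lambda$. Then no alternative is marginal in the second equilibrium, so $\tilde H\le H$, a contradiction. Thus there is at most one regular equilibrium.

By \eqref{eq:wardrop} and \eqref{eq:share}, any two SPs in a regular equilibrium also satisfy
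\begin{equation}\label{eq:order}
n_i>n_j\ \Rightarrow\ a_i>a_j,\qquad n_i=n_j>0\ \Rightarrow\ a_i=a_j .
\end{equation}

\noindent{\bf Step 2: the derivatives of $\Pi$.}
Let $n$ lie in the open simplex. Write $h_i,h_i',e_i$ for the values at $n_i$, and let $H=\sum_ih_i$. Unless indicated otherwise, sums run over all alternatives. For each SP put
\begin{gather*}
u_i=\frac{n_i}{h_i},\qquad r_i=\frac{n_i}{H-h_i},\qquad \rho_i=\frac{u_i}{r_i}=\frac{H-h_i}{h_i},\qquad b_i=\frac{r_i^2}{n_i},\\
Q_i=2u_i+r_i-h_i'(u_i^2-r_i^2),\qquad \omega_i=\frac{n_i}{Q_i},\qquad T_i=\frac{Q_i}{r_i}.
\end{gather*}
Since $h_i'u_i=e_i$, we have $T_i=T(\rho_i,e_i)$, where
\[
T(\rho,e)=(2-e)\rho+1+e/\rho .
\]
For the outside option put $u_0=r_0=b_0=0$ and $\omega_0=h_0$. From $0\le e_i\le1$ we get, for each SP,
\begin{equation}\label{eq:omega}
0<\omega_i<h_i,\qquad
\omega_ib_ih_i'=\frac{e_i/\rho_i}{T_i}\le\frac1{\rho_i^2+\rho_i+1}<\frac{h_i}H .
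\end{equation}
Define
\[
\Omega=\sum\omega_i>0,\quad P=\sum\omega_ib_i>0,\quad Y=\sum\omega_ih_i'\ge0,\quad X=1-\sum\omega_ib_ih_i'.
\]
By \eqref{eq:omega}, $0<X\le1$.

By Lemma~\ref{lem:foc}, $(n,\lambda)$ is an equilibrium, with margins $u_i+r_i$, exactly when $a=\Psi(n,\lambda)$, where
\[
\Psi_i(n,\lambda)=\lambda+\ell_i(n_i)+u_i+r_i .
\]
Differentiating,
\begin{equation}\label{eq:diff}
da_i=d\lambda+\frac{dn_i}{\omega_i}-b_i\,dH,\qquad\sum dn_i=0,\qquad dH=\sum h_i'\,dn_i .
\end{equation}
If $da=0$, then $\Omega\,d\lambda=P\,dH$ and $X\,dH+Y\,d\lambda=0$. As $\Omega X+PY>0$, all the differentials vanish. So $\Psi$ is a local diffeomorphism. By Step 1, $\Pi$ is well defined and $C^1$ on its image.

Let $S=\sum_{i\ge1}n_i$. Differentiating $\Pi=\sum_{i\ge1}n_i(u_i+r_i)$ and using \eqref{eq:diff},
\[
d\Pi=\sum_{i\ge1}\big[(Q_i+r_i)\,dn_i-n_ib_i\,dH\big]=\sum_{i\ge1}n_i\,da_i-S\,d\lambda+\sum r_i\,dn_i .
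\]
To eliminate the last two terms, let $(\mu,\nu)$ be the unique solution of
\begin{equation}\label{eq:munu}
\Omega\mu+Y\nu=S+\sum\omega_ir_i,\qquad X\nu=P(\mu-\bar r),\qquad\text{where }\bar r=\frac1P\sum\omega_ib_ir_i .
\end{equation}
Put $G_i=\mu+\nu h_i'-r_i$ and $y_i=\omega_iG_i$. Then \eqref{eq:munu} says that
\begin{equation}\label{eq:y}
\sum y_i=S,\qquad\sum b_iy_i=\nu .
\end{equation}
Multiplying the first equation of \eqref{eq:diff} by $y_i$ and summing gives $\sum y_i\,da_i=S\,d\lambda-\sum r_i\,dn_i$. Therefore, for each SP,
\begin{equation}\label{eq:grad}
\partial_i\Pi:=\frac{\partial\Pi}{\partial a_i}=n_i-y_i=n_i(1-\eta_i),\qquad\text{where }\eta_i=\frac{G_i}{Q_i}.
\end{equation}

\noindent{\bf Step 3: the leading SP has the largest derivative.}

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:h} and \ref{as:e} hold, and let all alternatives be active. Suppose that $\delta:=n_1-\max_{2\le k\le N}n_k\ge0$. Then
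\[
\partial_1\Pi-\partial_j\Pi\ge\frac{\delta^2}{4N}\qquad(2\le j\le N).
\]
\end{lemma}

\begin{proof}
Only part (e) uses Assumption~\ref{as:e}.

\emph{(a) Comparisons.} For $2\le j\le N$ we have $h_1\ge h_j$, $0\le h_1'\le h_j'$ and $u_1\ge u_j$. Also
\begin{equation}\label{eq:comp}
r_1-r_j\ge\frac{\delta}{H-h_1},\qquad \frac1{\rho_j}\le\frac{h_j}{h_1}\le\rho_1\le\rho_j .
\end{equation}
In particular $\rho_j\ge1$, that is, $u_j\ge r_j$. So $Q_j\le3u_j$ and $\omega_j\ge h_j/3$. Since $h_1'u_1\le1$, the function $2u-h_1'u^2$ is nondecreasing on $[0,u_1]$. Hence
\[
Q_j\le2u_j+r_j-h_1'(u_j^2-r_j^2)\le Q_1 .
\]
The function $T(\cdot,e)$ is convex, and $T(1/\rho,e)\le T(\rho,e)$ for $\rho\ge1$. With \eqref{eq:comp} this gives
\begin{equation}\label{eq:T}
T_1\le T(\rho_j,e_1)\le2\rho_j+1\le2T_j .
\end{equation}

\emph{(b) The multipliers are positive.} Suppose $\nu\le0$. Then $\mu\le\bar r\le r_1$ by \eqref{eq:munu}, so $G_i\le r_1-r_i$ for all $i$. By \eqref{eq:omega} and \eqref{eq:y},
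\[
S\le\sum_{i\ne1}\omega_i(r_1-r_i)<r_1(H-h_1)=n_1,
\]
which is impossible. So $\nu>0$ and $\mu>\bar r$. It follows that
\begin{equation}\label{eq:G}
G_j\ge G_1+(r_1-r_j)\qquad(2\le j\le N).
\end{equation}
By \eqref{eq:T}, each SP has $\omega_ib_i=r_i/T_i\le2r_1/T_1=2\omega_1b_1$. Hence $\mu>\bar r\ge r_1/(2N)$.

\emph{(c) We have $1-\eta_1\ge\delta/(2N)$.} This is clear if $G_1<0$. If $G_1\ge0$, then (a) and \eqref{eq:G} give, for $2\le k\le N$,
\[
y_k\ge n_k\eta_1+\omega_k(r_1-r_k)\ge n_k\eta_1+\frac\delta3\cdot\frac{h_k}{H-h_1}.
\]
If there is an outside option, then $y_0\ge h_0\mu\ge\frac{\delta}{2N}\cdot\frac{h_0}{H-h_1}$. Adding $y_1=n_1\eta_1$ and using \eqref{eq:y}, we get $S\ge S\eta_1+\delta/(2N)$. The claim follows because $0<S\le1$.

\emph{(d) The case $G_j\ge0$.} Since $G_1\le G_j$ and $Q_1\ge Q_j$, we have $\eta_1\le\eta_j$. By \eqref{eq:grad} and (c),
\[
\partial_1\Pi-\partial_j\Pi\ge(n_1-n_j)(1-\eta_1)\ge\delta^2/(2N).
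\]

\emph{(e) The case $G_j<0$.} Now $y_1,y_j<0$ and $\mu<r_j$.

Suppose first that there are at most three alternatives. Since $\sum b_iy_i=\nu>0$, there is a third one, $k$, and it is an SP. Then $S=1$, $y_k>1$ and $\nu<b_ky_k$. Using \eqref{eq:omega}, $\rho_k\ge1$ and $h_k\le H-h_j$,
\[
y_k<\omega_kr_j+\omega_kh_k'b_k\,y_k\le n_j+\tfrac13y_k\le\tfrac12+\tfrac13y_k .
\]
This contradicts $y_k>1$. So there are at least four alternatives, and $xe'(x)\ge-6$.

As $\mu+\nu h_j'>0$, we can write $G_j=-\zeta r_j$ with $0<\zeta<1$. By \eqref{eq:G}, $-G_1\ge\zeta r_j+r_1-r_j\ge\zeta r_1$. Hence
\begin{equation}\label{eq:neg}
\partial_1\Pi-\partial_j\Pi\ge n_1\Big(1+\frac\zeta{T_1}\Big)-n_j\Big(1+\frac\zeta{T_j}\Big)\ge(n_1-n_j)-n_j\Big(\frac1{T_j}-\frac1{T_1}\Big)^+ .
\end{equation}
Let $s=\rho_j+1/\rho_j\ge2$. For $e\in[0,1]$ we have $T(\rho_j,e)=2\rho_j+1-e\sqrt{s^2-4}\ge s+1$. So \eqref{eq:T} gives
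\[
\frac1{T_j}-\frac1{T_1}\le\frac1{T(\rho_j,e_j)}-\frac1{T(\rho_j,e_1)}\le(e_j-e_1)^+\frac{\sqrt{s^2-4}}{(s+1)^2}\le\frac{(e_j-e_1)^+}7 .
\]
For the last inequality, note that $(5s-6)^2-16(s^2-4)=(3s-10)^2\ge0$ and $4(s+1)^2-7(5s-6)=4s^2-27s+46>0$. Finally, $e_j-e_1\le6\log(n_1/n_j)\le6(n_1-n_j)/n_j$. The right side of \eqref{eq:neg} is thus at least $(n_1-n_j)/7\ge\delta^2/(4N)$.
\end{proof}

\noindent{\bf Step 4: perturbation, and proof of Theorem~\ref{thm:unique}.}
For $0<\varepsilon\le1$ put $\ell_i^\varepsilon=\ell_i+\varepsilon\log x$, so that $h_i^\varepsilon=(1/h_i+\varepsilon/x)^{-1}$. The map $(y,y')\mapsto(1/y+1/y')^{-1}$ is concave and increasing on the positive quadrant. Hence Assumption~\ref{as:h} is preserved. With $\vartheta=h^\varepsilon/h\in(0,1)$ we have $e^\varepsilon=\vartheta e+1-\vartheta$ and
\[
x(e^\varepsilon)'=\vartheta\,xe'-\vartheta(1-\vartheta)(1-e)^2\ge\vartheta\,xe'-(1-\vartheta).
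\]
So Assumption~\ref{as:e}, when it holds, is preserved too. Since $\ell_i^\varepsilon(0)=-\infty$, all alternatives are active in the perturbed game. Its equilibria are regular, and they are the solutions of $\Psi^\varepsilon(n,\lambda)=a$.

\emph{Bounds.} Let $a$ range over a bounded set. The following bounds hold at all solutions, uniformly in $\varepsilon$. Let $i$ be an alternative with the largest subscription. Then $n_i\ge1/(N+1)$, so $h_i^\varepsilon(n_i)\ge\underline h$ for a constant $\underline h>0$. For $k\ne i$ this gives $0\le m_k\le u(1)+1+1/\underline h$. So $\lambda\ge a_k-\ell_k(1)-m_k$ is bounded below, while $\lambda\le a_i-\ell_i^\varepsilon(n_i)$ is bounded above. It follows that $m_i$ and all the values $\ell_k^\varepsilon(n_k)$ are bounded.

\emph{Existence for $\varepsilon>0$.} For fixed $\varepsilon$ these bounds keep $n$ away from the boundary of the simplex. So $\Psi^\varepsilon$ is proper, and its image is closed. By Step 2 the image is also open. Hence $\Psi^\varepsilon$ is onto, and by Step 1 the perturbed game has exactly one equilibrium for each $a$.

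\emph{The limit.} Fix $a$. Take any sequence $\varepsilon\to0$ along which $n^\varepsilon$, $m^\varepsilon$, $\lambda^\varepsilon$ and $\kappa_k^\varepsilon=h_k^\varepsilon(n_k^\varepsilon)$ converge, with limits $n,m,\lambda,\kappa_k$. Let $H=\sum\kappa_k$.

If $n_k>0$, then $\kappa_k=h_k(n_k)$ and $a_k-m_k-\ell_k(n_k)=\lambda$. If $k$ is moreover an SP, the bound on $m_k^\varepsilon$ forces $\kappa_k<H$, and \eqref{eq:share} holds.

Let $n_k=0$. Then $\ell_k(0)$ is finite, because $\ell_k(n_k^\varepsilon)\ge\ell_k^\varepsilon(n_k^\varepsilon)$ is bounded below. If $k$ is an SP, concavity of $\ell$ gives $u(x)=x\ell'(x)\le\ell(x)-\ell(0)\to0$ as $x\to0$. Hence $m_k^\varepsilon\le u(n_k^\varepsilon)+\varepsilon+n_k^\varepsilon/\underline h\to0$. In all cases, therefore,
\[
m_k=0,\qquad a_k-\lambda=\lim\ell_k^\varepsilon(n_k^\varepsilon)\le\ell_k(0),\qquad\kappa_k\le h_k(0).
\]
If $\kappa_k>0$, then $n_k^\varepsilon\ge\varepsilon\kappa_k^\varepsilon$ implies $\varepsilon\log n_k^\varepsilon\to0$. So $a_k-\lambda=\ell_k(0)$, and $k$ is marginal.

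Thus the limit satisfies \eqref{eq:foc} with the common value $z_i=\sum_{k:\,n_k=0}\kappa_k\le Z$. It is a regular equilibrium. By Step 1 all such limits have the same fees and subscriptions. This proves Theorem~\ref{thm:unique}. \qed

\noindent{\bf Step 5: proof of Theorem~\ref{thm:transfer}.}
Label the SPs so that $k=1$, and let $a(s)=a+s(\one_1-\one_j)$ for $0\le s\le\tau$. By \eqref{eq:order}, SP$_1$ has the largest subscription among the SPs along this path, in every perturbed game. Integrate Lemma~\ref{lem:key} along the path and let $\varepsilon\to0$. Step 4 and bounded convergence give
\[
\Pi(a(\tau))-\Pi(a)\ge\frac1{4N}\int_0^\tau\delta(s)^2\,ds,
\]
where $\delta(s)$ is the subscription lead of SP$_1$ in the regular equilibrium at $a(s)$. This proves the weak inequality. If $\Pi(a)>0$, the weak inequality gives $\Pi(a(s))>0$ for all $s$, so SP$_1$ is active. For $s>0$ it has strictly the largest net quality among the SPs. So $\delta(s)>0$ by \eqref{eq:order}, and the inequality is strict. \qed

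\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat a_i=v^i-c_i$ for the SPs, and $\hat a_0=v^0$ if there is an outside option. Take a division $\sigma$ with net qualities $a$ and $\Pi(a)>0$. Let SP$_k$ have the largest $a_k$ among the SPs. Move the spectrum of the other SPs to SP$_k$, one SP at a time. SP$_k$ keeps the largest net quality, so Theorem~\ref{thm:transfer} gives
\[
\Pi(a)\le\Pi(\hat a+B\one_k),\quad\text{strictly unless }\sigma_k=1 .
\]
Suppose SP$_k$ is not a top SP, and let SP$_j$ be one. Starting from $\hat a+B\one_k$, transfer a further $\hat a_j-\hat a_k>0$ of net quality from $j$ to $k$. This strictly raises $\Pi$. The resulting vector is $\hat a+B\one_j$ with coordinates $j$ and $k$ exchanged. Since $\Pi$ is symmetric in the net qualities of the SPs, its revenue is $\Pi^*(B)$.

So $\Pi(a)\le\Pi^*(B)$, with equality only when one top SP holds all the spectrum. Divisions with $\Pi(a)=0$ are not optimal, as $\Pi^*(B)>0$. Finally, $\Pi$ does not depend on $I$, and $C$ is strictly increasing. Lemma~\ref{lem:nbs} and Theorem~\ref{thm:unique} complete the proof.
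\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For small $\alpha>0$ let
\[
h(x)=\min\{x/\alpha^2,\ x+\alpha,\ 2/5+\alpha\},\qquad
n=\Big(\tfrac25+\alpha,\ \tfrac25-\alpha,\ \tfrac15-\tfrac{\alpha^3}2,\ \tfrac{\alpha^3}2\Big).
\]
Round off the two corners of $h$, keeping it concave, nondecreasing and unchanged near $0$ and near each $n_i$. Let $\ell'=1/h$. Assumption~\ref{as:h} holds, and the equilibrium is always unique because $h(0)=0$. Set $v^i-c_i=\Psi_i(n,0)$. By \eqref{eq:order}, SP$_1$ is the unique top SP.

As $\alpha\to0$, the quantities of Step 2 at $n$ satisfy
\[
H\to1,\qquad(r_1,r_2,r_3,r_4)\to\big(\tfrac23,\tfrac23,\tfrac14,0\big),\qquad Q_1\to\tfrac83,\qquad Q_2\to\tfrac{19}9 .
\]
Parts (a) and (b) of the proof of Lemma~\ref{lem:key} give $\mu,\nu>0$ and $Y\ge\omega_4h_4'\ge1/(6\alpha)$. The right side of the first equation in \eqref{eq:munu} is bounded, so $\nu\to0$. The weights $\omega_ib_i=r_i/T_i$ have positive limits for $i\le3$ and tend to $0$ for $i=4$. By the second equation, $\mu$ and $\bar r$ therefore have a common limit $\mu_0<2/3$. As $h_1'=0$ and $h_2'=1$, \eqref{eq:grad} gives
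\[
\partial_2\Pi-\partial_1\Pi\to\frac25\Big(\frac23-\mu_0\Big)\Big(\frac9{19}-\frac38\Big)>0 .
\]
Fix $\alpha$ small enough that $\partial_2\Pi>\partial_1\Pi$. For all sufficiently small $B>0$, giving the spectrum to SP$_2$ then yields more revenue than giving it to SP$_1$.
\end{proof}

\end{document}
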